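# Maximum All-$s$-$t$ Flows in Parametric Graph Templates by Averaging over Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric graph template describes a large graph by repeating nested parts of a small graph with $n$ vertices and $m$ edges. Ben-Nun, Gianinazzi, Hoefler, and Oltchik showed that a maximum flow from all instances of a vertex $s$ to all instances of a vertex $t$ can be found in $O(mn)$ time by rescaling the small graph. We give a short proof of this theorem. The large graph is evenly covered by copies of the small one, so it suffices to put one flow on each copy and take the average. The argument needs no duality, no induction on cuts, and no modified templates. It extends to edges between sibling instances.

## 1 Introduction

A few nested parallel loops can produce an execution graph that is too large to store. Flows and cuts in this graph bound the data movement of the program, so one would like to compute them from the loop structure alone.

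Ben-Nun et al. [1,2] introduced *parametric graph templates* for this purpose. Their main algorithm multiplies each edge weight by the number of times the edge is repeated, and then solves one ordinary flow problem. We show that this algorithm is correct because the flow constraints are linear.

### 1.1 Parametric Graph Templates

A parametric graph template $\mathcal G=(G,\mathcal T,\mathcal P)$ has three parts:

- a directed *template graph* $G=(V,E)$ with $n$ vertices, $m$ edges, and weights $w\ge 0$;
- distinct nonempty *templates* $T_0=V,T_1,\dots,T_{k-1}\subseteq V$, any two of which are disjoint or nested;
- positive integer *parameters* $P_0=1,P_1,\dots,P_{k-1}$.

Inclusion orders the templates into a tree of height $h$ with root $T_0$. A vertex *belongs to* the smallest template that contains it.

The *instantiation* $\hat G$ arises by expanding leaf templates until only the root is left. Expanding $T_i$ replaces each vertex in $T_i$, and each edge with an endpoint in $T_i$, by $P_i$ replicas numbered $1,\dots,P_i$. Replica $j$ of an edge keeps the weight of that edge. It is attached to replica $j$ of each endpoint in $T_i$ and keeps any endpoint outside $T_i$. The replicas of a vertex take its place in the larger templates, and $T_i$ is deleted. The vertices or edges of $\hat G$ that descend from a vertex or edge $x$ of $G$ are the *instances* of $x$.

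### 1.2 Related Work

**Template Flows.** The proof in [1,2] goes through minimum cuts. For terminals in the root template, an induction on the number of templates shows that some minimum cut keeps the instances of each vertex together. The inductive step contracts boundary vertices, builds an auxiliary template, and applies strong duality. A further transformation, Instance Merging, moves arbitrary terminals to the root along dummy edges of infinite weight. We keep their algorithm and replace this entire analysis.

**Quotient Networks.** Summing a solution over classes and spreading it back evenly is a known technique. Grohe et al. [3] reduce linear programs by equitable partitions. Kayali and Suciu [4, Theorem 6 and Corollary 9] and Dorfman et al. [5, Appendix A.4] show that the quotient by a stable coloring preserves the maximum flow value. Martinsson [6, Appendix A.2] treats quotients by symmetry groups. These results offer another route to the theorem: establish a general quotient theorem, and then check that the instances form a stable coloring or the orbits of a group. Our flow is the same evenly spread flow. We obtain it as an average of functions that already satisfy conservation, so we need neither degree counts nor a group action.

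**Valued Constraints.** Carbonnel, Romero, and Živný [7] compare weighted structures through distributions over homomorphisms. Our family of copies is an *inverse fractional homomorphism* in their sense. Mittal et al. [8] give a related reduction for Markov logic networks, in which certain variables are replaced by a single constant. We use none of [3–8] in our proofs.

### 1.3 Problem Statement

The *net flow* of a function on the edges at a vertex is its sum over the outgoing edges minus its sum over the incoming edges. Fix distinct $s,t\in V$. An *$s$-$t$ flow* $f$ gives each edge a number between $0$ and its weight, and has net flow $0$ outside $\{s,t\}$. Its value $|f|$ is the net flow at $s$.

An *all-$s$-$t$ flow* of $\mathcal G$ is defined in the same way on $\hat G$, with all instances of $s$ and $t$ exempt from conservation. Its value is the total net flow at the instances of $s$. A *single-$s$-$t$ flow* is an ordinary flow in $\hat G$ between one given instance of $s$ and one given instance of $t$.

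Since $\hat G$ can be exponentially large, a flow is reported by one number for each class of edges that carry the same amount. Arithmetic operations have unit cost. We assume that $G$ has no isolated vertices, so $n\le 2m$.

### 1.4 Our Results

We reprove the main theorem of [1]: a maximum all-$s$-$t$ flow can be computed in $O(mn)$ time (Theorem 1). The weights, the parameters, and the templates containing $s$ and $t$ are arbitrary, and sibling edges are allowed (Section 4). The only outside result in the proof is the $O(mn)$-time algorithm for ordinary maximum flow, which [1] also uses and which is the case $k=1$ of the theorem. The structural lemma on minimum cuts, on which [1] builds its proof, becomes a corollary.

Section 3.3 derives the reduction of [1] for single-$s$-$t$ flows, for templates without sibling edges or edges that jump levels. For that problem, [1] states a bound of $O(mnh)$. We obtain $mn^{1+o(1)}h$ for arbitrary weights, and $O(mnh)$ for integer weights that have at most $n^{1-\varepsilon}$ bits after rescaling. We do not prove $O(mnh)$ for arbitrary weights.

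## 2 Preliminaries

We first give names to the instances.

**Multiplicities.** For a vertex $v$, let $I(v)=\{i\ge1: v\in T_i\}$. For an edge $e=(u,v)$, let $I(e)=I(u)\cup I(v)$. For a vertex or edge $x$, let
$$N(x)=\prod_{i\in I(x)}P_i .$$

**Labels.** Expanding $T_i$ replicates the descendants of $x$ exactly when $i\in I(x)$. Recording the replica numbers therefore identifies the instances of $x$ with the $N(x)$ tuples $(a_i)_{i\in I(x)}$, where $1\le a_i\le P_i$. We call these tuples *labels*. An edge always receives the same number as its replicated endpoints, so its label restricts to the labels of its endpoints.

**Copies.** Let $A=\prod_{i=1}^{k-1}\{1,\dots,P_i\}$. In a program, an element of $A$ chooses one iteration of every loop. For $a\in A$, let $x_a$ be the instance of $x$ whose label is the restriction of $a$ to $I(x)$. The description of the labels says the following.

**Observation 1.**

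1. *For every edge $e=(u,v)$, the edge $e_a$ runs from $u_a$ to $v_a$. Thus, for fixed $a$, the instances $x_a$ form a copy $G_a$ of $G$ inside $\hat G$.*
2. *Each instance of $e$ equals $e_a$ for a fraction $1/N(e)$ of all $a\in A$.*

## 3 Template Maximum Flows

We recall the algorithm of [1] and then prove it correct.

### 3.1 Edge Reweighting

**Algorithm: Edge Reweighting.**

1. Let $G'$ be the graph $G$ with weights $w'(e)=N(e)\,w(e)$.
2. Compute a maximum $s$-$t$ flow $f$ in $G'$.
3. For each edge $e$, report $f(e)/N(e)$ as the flow on every instance of $e$.

### 3.2 Maximum All-$s$-$t$ Flow

**Lemma 1.**

(a) *If $f$ is an $s$-$t$ flow of $G'$, then putting $f(e)/N(e)$ on every instance of each edge $e$ gives an all-$s$-$t$ flow of $\mathcal G$ of the same value.*

(b) *If $g$ is an all-$s$-$t$ flow of $\mathcal G$, then summing $g$ over the instances of each edge gives an $s$-$t$ flow of $G'$ of the same value.*

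*Proof.* (a) For $a\in A$, let $f_a$ be $f$ placed on the copy $G_a$, with $0$ on all other edges of $\hat G$. It may exceed the weights, but its net flow is $|f|$ at $s_a$, $-|f|$ at $t_a$, and $0$ everywhere else. By linearity, the average $\frac1{|A|}\sum_{a\in A}f_a$ has net flow $0$ outside the instances of $s$ and $t$, and has value $|f|$. By Observation 1, this average puts $f(e)/N(e)$ on each instance of $e$, which lies between $0$ and $w(e)$.

(b) The sum for $e$ lies between $0$ and $N(e)w(e)=w'(e)$. Every instance of an edge $(u,v)$ runs from an instance of $u$ to an instance of $v$. Hence the net flow of the sums at a vertex is the total net flow of $g$ at its instances. This gives both conservation and the value. ∎

**Theorem 1** (Ben-Nun et al. [1]). *For every parametric graph template and all distinct vertices $s,t$, a maximum all-$s$-$t$ flow can be computed in $O(mn)$ time.*

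*Proof.* By Lemma 1(a), Edge Reweighting returns an all-$s$-$t$ flow whose value is the maximum flow value of $G'$. By Lemma 1(b), no all-$s$-$t$ flow has a larger value.

A laminar family of nonempty subsets of $V$ has fewer than $2n$ members, so each $N(e)$ can be computed in $O(n)$ time. Step 2 takes $O(mn)$ time by the algorithms of Orlin [9] and of King, Rao, and Tarjan [10]. ∎

An *all-$s$-$t$ cut* is a vertex set of $\hat G$ that contains every instance of $s$ and no instance of $t$. Its weight is the total weight of the edges leaving it.

**Corollary 1.** *If $S$ is the source side of a minimum $s$-$t$ cut of $G'$, then the instances of the vertices in $S$ form a minimum all-$s$-$t$ cut.*

*Proof.* The edges leaving this set are the instances of the edges leaving $S$, so the two cuts have the same weight. By the max-flow min-cut theorem in $G'$ and Lemma 1(a), some all-$s$-$t$ flow has that value. No cut weighs less than the value of a flow. ∎

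### 3.3 Maximum Single-$s$-$t$ Flow

This subsection is an application and is not needed for Theorem 1. As in [1], we assume here that no edge *jumps*: its endpoints belong to the same template, or to a parent and its child. We also assume that $h\ge1$ and that parallel edges have been merged. The construction is the Partial Instantiation of [1], carried out for both terminals at once.

The replicas of the templates form a tree, in which each replica of the parent of $T_j$ has $P_j$ children of type $T_j$. Let $s^*$ and $t^*$ be the given instances of $s$ and $t$.

**Algorithm: Single-$s$-$t$ Flow.**

1. Mark the template replicas that contain $s^*$ or $t^*$. They lie on two paths from the root. Build the *core*, the subgraph of $\hat G$ induced by the vertices that belong to marked replicas.
2. Whenever a marked replica $J$ has $r>0$ unmarked children of type $T_j$, attach to $J$ one unexpanded copy of $T_j$ with parameter $r$. Include its descendant templates and its edges to and from the vertices that belong to $J$.
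3. Run Edge Reweighting on the resulting parametric graph template, with terminals $s^*$ and $t^*$.

**Corollary 2.** *Without jumping or sibling edges, a maximum single-$s$-$t$ flow can be computed in $O(mnh^2)$ time, and also in $mn^{1+o(1)}h$ time. If $w$ is integral and every $w'(e)$ has at most $n^{1-\varepsilon}$ bits for a fixed $\varepsilon>0$, then $O(mnh)$ time suffices.*

*Proof.* The $r$ children in Step 2 are identical, are attached to $J$ in the same way, and have no other outside neighbors. Expanding the new template therefore gives $\hat G$ again. The terminals $s^*$ and $t^*$ now have one instance each, so Lemma 1 proves correctness.

Each template has at most two marked replicas. Thus a vertex of $G$ occurs at most twice in the core, and at most twice more for each of the at most $h$ non-root templates that contain it. An edge occurs once for each occurrence of its deeper endpoint. The network in Step 3 therefore has $O(nh)$ vertices and $M=O(mh)$ edges. It can be built in $O(mh)$ time, because an edge has the multiplicity of its deeper endpoint, and one pass down the new template tree computes these multiplicities. Each new weight is $w(e)$ times a number of instances of $e$, so it is at most $w'(e)$.

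The three bounds come from three solvers. For the last two, note that $M=O(n^3)$.

- The algorithms of [9,10] take $O(nh\cdot M)=O(mnh^2)$ time.
- Dadush et al. [11, Theorem 1.4] compute a maximum flow in $M^{1+o(1)}D$ time, given a rooted tree of depth $D$ on the vertices such that every edge joins an ancestor and a descendant. Arrange the at most $2n$ core vertices in a path. From its end, hang each copy made in Step 2 as a path of at most $n$ vertices. This gives $D\le 3n$.
- Van den Brand et al. [12] compute a maximum flow with integer capacities at most $U$ deterministically in $M^{1+o(1)}\log U$ time. For $\log U\le n^{1-\varepsilon}$, this is $O(mnh)$. ∎

The argument in [1] also ends with $O(nh)$ vertices and $O(mh)$ edges. Substituting these sizes into the bound of [9,10] gives $O(mnh^2)$. We do not see how to deduce from them the $O(mnh)$ bound that [1] states for arbitrary weights.

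## 4 Allowing Sibling Edges

Ben-Nun et al. also permit *sibling edges*. Such an edge $e=(u,v)$ joins two vertices, possibly equal, that belong to the same template $T_i$. It comes with a permutation $\sigma_e$ of $\{1,\dots,P_i\}$. The instance of $e$ that leaves $u_a$ now enters $v_b$, where $b$ is $a$ with $a_i$ replaced by $\sigma_e(a_i)$.

**Lemma 2.** *Lemma 1, Theorem 1, and Corollary 1 hold with sibling edges.*

*Proof.* If every $\sigma_e$ is the identity, we have the earlier model. Changing $\sigma_e$ only permutes the heads of the instances of $e$. In Lemma 1(a), these instances all carry the same amount, so no net flow changes. The remaining proofs use only that $e=(u,v)$ has $N(e)$ instances of weight $w(e)$, each running from an instance of $u$ to an instance of $v$. This is still true. ∎

In particular, the algorithm never evaluates a permutation. Single-$s$-$t$ flows, in contrast, do depend on the permutations: a sibling loop connects two instances only if their numbers lie on the same cycle of $\sigma_e$. Unlike [1], we therefore make no claim about single-$s$-$t$ flows with sibling edges.

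## 5 Conclusion

Edge Reweighting is correct because the copies $G_a$ cover the instances of each edge evenly. Averaging carries flows from $G'$ to the instantiation, and summing carries them back.

Without sibling edges, the copies also apply to partitions into several parts, a direction raised in [1]. Take a partition of $\hat G$ and some $a\in A$, and move all instances of each vertex $v$ to the part that contains $v_a$. The weight between different parts becomes the sum of $w'(e)$ over the edges $e$ for which $e_a$ was cut. By Observation 1, the average of this sum over $a$ is the weight that was cut originally, so some choice of $a$ does not increase it. Hence a minimum multiway cut, in which each terminal has its own part containing all of its instances, can be found in $G'$. This argument does not preserve the sizes of the parts, so it does not cover balanced partitions.
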